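# Consent and Locality in Network Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network allocation game, $n$ agents occupy distinct vertices of a graph, and each cares only about her number of neighbors. Jump-stable allocations can fail to exist even for two agents. We determine how far two restrictions on jumps repair this. First, we let the new neighbors of a jumping agent veto the jump. There is a unique largest domain of utility functions for which the resulting dynamics converges on every graph. We characterize it and show that convergence takes $O(n^3)$ steps. The domain contains all binary, single-peaked and monotone functions, which may be mixed freely. For functions without ties, it is also exactly the domain on which stable allocations always exist. Second, we allow only jumps to adjacent vertices. On trees, single-peaked utilities always admit a stable allocation, computable in polynomial time, whereas deciding existence for unrestricted utilities is NP-complete. Throughout, single-peaked means strictly monotone on each side of the peak.

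## 1 Introduction

Suppose that a department has moved into a new building, and a few offices are still vacant. One colleague wants company and moves next to another, who wants silence and promptly moves away. The first follows, and the moving never ends. The head of the department considers two simple rules. She could require the consent of the future neighbors, or she could allow people to move only next door.

Deligkas, Eiben, Schierreich and Voudouris [5] introduced *network allocation games* to model such situations. They showed that jump-stable allocations exist if all utilities are non-decreasing, or if all are non-increasing. Existence fails when these two kinds of agents meet, and it fails for binary and single-peaked utilities. They closed with two directions, which match the two rules above: to find positive results for *contractual* jumps, and to settle *1-jumps* on trees beyond binary utilities, in particular for single-peaked ones. Both are instances of one question:

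> *For which preferences does a restriction on jumps guarantee a stable outcome?*

### 1.1 Our Contribution

We first consider *in-contractual* jumps, which any new neighbor may veto. We introduce *ladder functions*. Roughly speaking, these are the utility functions that can be rescaled so that every acceptable additional neighbor is worth exactly one unit. If every agent has a ladder function, then on every graph the dynamics stops after fewer than $3n^3/2$ steps (Theorem 1). Every binary, single-peaked or monotone function is a ladder function. Hence any mixture of these admits a stable allocation, and the same holds if the veto belongs to the old neighbors instead (Corollary 1).

The domain cannot be enlarged (Theorem 2). For *every* other function, the dynamics cycles on some graph, even if all agents share that function. If the function has no ties, some graph has no stable allocation at all. Nor can the veto be weakened to a majority vote (Proposition 2).

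We then turn to 1-jumps. On every tree, agents with single-peaked utilities have a stable allocation, whatever their peaks, and one can be found in polynomial time (Theorem 3). With unrestricted utilities, existence on trees fails for identical agents and is NP-complete to decide in general (Theorem 4). Together with the algorithm of [5] for binary utilities, this gives the dichotomy on trees requested there.

### 1.2 Related Work

The closest work is [5], from which we borrow two ideas: counting edges with both endpoints occupied, and filling a tree greedily from the leaves.

On $n$ disjoint copies of $K_n$, our games are *anonymous hedonic games*. The two contractual notions then become individual stability [6] and contractual Nash stability [10]. Deciding whether an individually stable partition exists is NP-complete [2], but one always exists for single-peaked preferences [3] and for dichotomous preferences [8]. Brandt, Bullinger and Wilczynski [4] proved that the dynamics converges for single-peaked preferences, even with plateaus. For strict preferences they obtained an $O(n^3)$ bound, using a potential that depends on the history of the dynamics. Theorem 1 extends that bound to all graphs and to a larger domain, with a potential that depends only on the allocation.

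Fanelli et al. [7] study individually stable dynamics when a graph on the agents restricts the feasible coalitions. Aziz et al. [1] study swaps between adjacent agents whose preferences are not anonymous.

## 2 The Model

A game consists of a graph $G=(V,E)$, called the *topology*, and $n\le |V|$ agents with utility functions $u_i\colon\{0,\dots,n-1\}\to\mathbb R_{\ge0}$. An *allocation* places the agents on distinct vertices. If $S$ is the set of occupied vertices, the *load* $d(v)$ of any vertex $v$ is its number of neighbors in $S$, and $e(S)$ is the number of edges inside $S$. Agent $i$ on vertex $v$ has utility $u_i(d(v))$. A function defined on all of $\mathbb N_0$ can be used in any game by restriction.

A function is *binary* if its values lie in $\{0,1\}$, and *monotone* if it is non-decreasing or non-increasing. As in [5], it is *single-peaked* if it strictly increases up to some point, possibly an endpoint, and strictly decreases afterwards.

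### 2.1 Stability Notions

In a *jump*, an agent moves from her vertex $v$ to an empty vertex $w$ and strictly increases her utility. The jump is

- *in-contractual* if no agent adjacent to $w$ loses utility;
- *out-contractual* if no agent adjacent to $v$ loses utility;
- a *1-jump* if $vw\in E$.

In a *swap*, two agents exchange vertices and both strictly gain. An allocation is *stable* for a kind of deviation if it admits no such deviation. The dynamics *converges* if every sequence of such deviations, from every allocation, is finite.

## 3 Contractual Jumps

Call $a$ an *ascent* of $u$ if $u(a)\le u(a+1)$. These are the loads at which an agent accepts another neighbor. A *ladder* for $u\colon\{0,\dots,n-1\}\to\mathbb R_{\ge0}$ is a real function $\varphi$ on the same set such that

- **(L1)** $\varphi(x)<\varphi(y)$ whenever $u(x)<u(y)$, and
- **(L2)** $\varphi(a+1)=\varphi(a)+1$ for every ascent $a$.

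We call $u$ a *ladder function* if it has a ladder. A function on $\mathbb N_0$ is a ladder function if all its restrictions to sets $\{0,\dots,n-1\}$ are.

**Proposition 1.** *Every monotone, single-peaked or binary function is a ladder function.*

*Proof.* If $u$ is non-decreasing, take $\varphi(x)=x$. If $u$ is non-increasing, take $\varphi(x)=x-n\rho(x)$, where $\rho(x)$ counts the numbers $a<x$ that are not ascents.

If $u$ is single-peaked with peak $z$, its ascents are $0,\dots,z-1$. Choose a strictly increasing $h\colon\mathbb R\to\mathbb R$ with $h(u(x))=x$ for $x\le z$, and take $\varphi=h\circ u$.

If $u$ is binary, cut its sequence of values wherever a 1 is followed by a 0. Each block consists of zeros followed by ones. Label each block with consecutive integers, so that its zeros get labels at most 0 and its ones get labels at least 1. ∎

To recognize ladder functions, we use a weighted digraph on $\{0,\dots,n-1\}$. It has a *jump arc* $x\to y$ of weight 0 whenever $u(x)<u(y)$. For every ascent $a$, it has *step arcs* $a\to a+1$ of weight 1 and $a+1\to a$ of weight $-1$. An *obstruction* is a closed walk of non-negative weight that uses a jump arc.

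**Lemma 1.** *A function has a ladder if and only if it has no obstruction. In that case, it has a ladder whose values are multiples of $1/n$ in $[0,n-1]$.*

*Proof.* Along any arc, a ladder increases by at least the weight of the arc, and by strictly more along a jump arc. This rules out obstructions.

Conversely, suppose there is no obstruction. Then every simple cycle with a jump arc has weight at most $-1$, and all other cycles have weight 0. Raising the weight of the jump arcs to $1/n$ therefore creates no positive cycle. Let $\varphi(y)$ be the largest new weight of a path, possibly empty, that ends in $y$. Along every arc, $\varphi$ increases by at least the new weight, which gives (L1) and (L2). ∎

We can now prove the positive half of the characterization.

**Theorem 1.** *If every agent has a ladder function, then on every topology, every sequence of in-contractual jumps and swaps has fewer than $3n^3/2$ steps. In particular, an allocation stable against both exists and can be found in polynomial time.*

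*Proof.* Let $\varphi_i$ be the ladder of agent $i$ given by Lemma 1, and let $x_i$ be her load. We use the potential
$$\Phi=\sum_{i=1}^n\varphi_i(x_i)-e(S).$$
Observe that $\varphi_j(x+1)-\varphi_j(x)\le1$ for all $j$ and $x$. This follows from (L2) if $x$ is an ascent, and from (L1) otherwise.

Suppose agent $i$ makes an in-contractual jump that changes her load from $x$ to $y$, and let $c$ agents be her neighbors both before and after. Then $y-c$ agents gain a neighbor. They all consent, so each of their terms grows by exactly 1. Another $x-c$ agents lose a neighbor, and each of their terms drops by at most 1. Finally, $e(S)$ grows by $y-x$. Hence $\Phi$ grows by at least
$$\varphi_i(y)-\varphi_i(x)+(y-c)-(x-c)-(y-x)=\varphi_i(y)-\varphi_i(x)\ge 1/n.$$
A swap leaves $S$ unchanged and increases two terms by at least $1/n$ each. As $-\binom n2\le\Phi\le n(n-1)$, the bound follows. Each deviation can be found by enumeration. ∎

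**Corollary 1.** *If each utility function is monotone, single-peaked or binary, the conclusion of Theorem 1 holds. It also holds with out-contractual jumps in place of in-contractual ones.*

*Proof.* The first statement follows from Proposition 1. For the second, complement the topology and replace each $u_i$ by $x\mapsto u_i(n-1-x)$. All agents keep their utilities in all allocations. The agents who lose a neighbor through a jump in $G$ are exactly those who gain one in the complement. Thus out-contractual jumps become in-contractual jumps, and the new functions are again monotone, single-peaked or binary. ∎

Next, we show that no further function can be added. Two ascents $a,b$ are *nested* if $u(a)<u(b)$ and $u(b+1)<u(a+1)$.

**Theorem 2.** *Let $u\colon\mathbb N_0\to\mathbb R_{\ge0}$, and consider the games in which all agents have utility function $u$. The following are equivalent:*

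1. *$u$ is a ladder function.*
2. *The in-contractual dynamics converges in every such game.*

*If $u$ is injective, they are also equivalent to each of the following:*

3. *Every such game has an in-contractual stable allocation.*
4. *$u$ has no nested ascents.*

*Proof.* Theorem 1 gives (1) ⇒ (2), and (2) ⇒ (3) is immediate.

*(2) ⇒ (1).* We turn an obstruction into a cycle of the dynamics. The function $u$ strictly increases along jump arcs and does not decrease along upward step arcs. So the obstruction uses a step arc $a+1\to a$ with $u(a)<u(a+1)$. The jump arc $a\to a+1$ followed by this step arc is a closed walk of weight $-1$. By inserting copies of it, we make the weight of the obstruction exactly 0. By traversing the result twice, we ensure that it has $k\ge2$ jump arcs.

For $j\in\mathbb Z_k$, let $y_j$ be the head of the $j$-th jump arc and $z_j$ the tail of the next one. Then
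$$u(z_j)<u(y_{j+1})\qquad\text{and}\qquad\sum_j(z_j-y_j)=0,$$
and every integer $x$ with $y_j\le x<z_j$ is an ascent. Call $j$ *rising* if $z_j>y_j$ and *falling* if $z_j<y_j$. As the sum vanishes, there is a list of pairs $(p_\ell,q_\ell)$, $1\le\ell<M$, with $p_\ell$ rising and $q_\ell$ falling, in which each $j$ occurs $|z_j-y_j|$ times.

The topology has a vertex $(j,t)$, called a *slot*, for each $j\in\mathbb Z_k$ and $t\in\mathbb Z_{kM}$. For all $\ell$ and $t$, join $(p_\ell,t)$ to $(q_\ell,t+\ell)$. Give each slot $(j,t)$ another $\min\{y_j,z_j\}$ private neighbors, and attach $a$ leaves to each of those. All vertices other than slots stay occupied.

Slot $(j,t)$ is occupied from time $t$ to time $t+M$, modulo $kM$. That is, at time $t$, for each $j$ in turn, the agent on $(j,t-M)$ moves to $(j+1,t)$. The slots involved at one time are pairwise non-adjacent, because their second coordinates agree modulo $M$.

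Consider the edge between $(p_\ell,t)$ and $(q_\ell,t+\ell)$, and recall that $0<\ell<M$ and $k\ge2$. The agent on the first slot finds the second empty on arrival and sees it filled during her stay. The agent on the second finds the first occupied and sees it vacated. Neither sees any other change across this edge. So the load of an agent on $(j,t)$ moves monotonically from $y_j$ to $z_j$, and every move is a jump.

An arrival raises the load of each private neighbor from $a$ to $a+1$. Any other agent adjacent to the target is on a rising slot and is at an ascent. All jumps are therefore in-contractual, and they continue forever.

*(3) ⇒ (4).* Let $a,b$ be nested. Take two disjoint copies of $K_{a+1,b+1}$, and enough agents to leave exactly one vertex $w$ empty.

If $w$ has degree $b+1$, its neighbors have load $a$. One of them jumps to $w$ and obtains $u(b)>u(a)$. The others consent, since $a$ is an ascent. If $w$ has degree $a+1$, an agent of load $b+1$ in the other copy jumps to $w$ and obtains $u(a+1)>u(b+1)$. The neighbors of $w$ consent, since they have load $b$. So no allocation is stable.

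*(4) ⇒ (1) for injective $u$.* Fix a finite restriction of $u$. By (4), the map $u(a)\mapsto u(a+1)$, defined for ascents $a$, is strictly increasing. Extend it to an increasing bijection $f$ of $\mathbb R$ by linear interpolation, with slope 1 on the two unbounded pieces. If there is no ascent, let $f(z)=z+1$.

The difference $f(z)-z$ is bounded below by a positive constant. Hence the intervals $[f^j(0),f^{j+1}(0))$, $j\in\mathbb Z$, partition $\mathbb R$. On the $j$-th interval, put $h(z)=j+f^{-j}(z)/f(0)$. Then $h$ is strictly increasing and $h(f(z))=h(z)+1$, so $h\circ u$ is a ladder. ∎

The last step is the classical solution of Abel's functional equation. It parallels Roberts' theorem that intervals, none containing another, can be redrawn with unit length [9].

The proof of (3) ⇒ (4) allows ties. For example, the values $0,2,1,1$ have nested ascents. Thus a plateau after the peak can destroy existence in networks, although it cannot in anonymous hedonic games [4].

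Deligkas et al. also suggested approval by majority or by welfare. Neither suffices.

**Proposition 2.** *Suppose a jump is allowed whenever a strict majority of the new neighbors do not lose utility and the total utility of the new neighbors does not drop. Then a stable allocation may fail to exist, even for identical binary or identical single-peaked utilities.*

*Proof.* Take two disjoint wheels, each with four rim vertices, and nine agents. Let $u$ be the indicator of $\{3\}$, or let $u(x)=5-|x-3|$. If a hub is empty, an adjacent agent jumps there from load 2 to load 3, and nobody loses. If a rim vertex is empty, the agent on the other wheel's hub jumps there from load 4 to load 3. Two of her new neighbors gain one unit each, and the third loses one. ∎

## 4 Local Jumps

We now drop consent and consider 1-jumps. Our positive result covers any mixture of single-peaked and monotone functions, with or without plateaus.

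**Theorem 3.** *Suppose the topology is a tree and $x\mapsto\min\{u_i(x),u_i(0)\}$ is non-increasing for every agent $i$. Then a 1-jump stable allocation exists and can be found in polynomial time. In particular, this holds for single-peaked utilities.*

*Proof.* The *tolerance* $t_i$ of agent $i$ is the largest $x$ with $u_i(x)\ge u_i(0)$. By assumption, $u_i(x)\ge u_i(0)$ for $x\le t_i$, and $u_i(x)\ge u_i(y)$ whenever $x\le y$ and $y>t_i$. An agent who moves from $v$ to an adjacent empty vertex $w$ has $d(w)-1$ neighbors there. So agent $i$ does not gain if

- **(A)** $d(w)=1$ and $d(v)\le t_i$, or
- **(B)** $d(w)\ge t_i+2$ and $d(v)<d(w)$.

An agent is *safe* if (A) or (B) holds for each of her empty neighbors. We construct an allocation in which all agents are safe. Order the agents so that $t_1\ge t_2\ge\cdots$. The agents $1,\dots,s$ of positive tolerance are *social*, and the others are *loners*. For a loner, $d(v)<d(w)$ implies (A) or (B).

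**Filling a branch.** A *branch* is a rooted tree $R$ whose root has a parent outside $R$, called the *stem*. An occupied stem counts toward the load of the root. The whole topology is treated as a branch with an empty stem. A *twig* is a vertex that has children but no grandchildren, and $\beta(R)$ is the number of twigs in $R$.

A move along an edge of $R$, from an occupied $v$ to an empty $w$, is *downhill* if $d(v)\ge d(w)$. It decreases the number of edges with both endpoints occupied. A set of occupied vertices is *calm* if it admits no downhill move.

For an integer $L\ge3$, the *greedy set* of $R$ is built from the leaves upward: a vertex is occupied if and only if it has fewer than $L$ occupied children. Let $\gamma(R)$ be its size. The greedy set is calm for either state of the stem. Indeed, an empty vertex has load at least $L$, and its occupied children have load less than $L$. If its parent in $R$ is occupied, the empty vertex has load at least $L+1$, and the parent has load at most $L$.

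**Claim 1.** *(a) For $\gamma(R)\le m\le|R|$ and either state of the stem, there is a calm set of size $m$ in which every empty vertex has at least $L$ occupied children.*

*(b) For $0\le m\le\gamma(R)$, there is a set of size $m$ in which every occupied vertex has fewer than $L$ occupied children, and which is calm with an empty stem. If it contains the root, it is also calm with an occupied stem.*

*Proof.* In each part, we start from a set with the required property on children. We show that if there is a downhill move $v\to w$, then some downhill move preserves the property.

(a) Start from a superset of the greedy set. If $w$ is the parent of $v$, then $v$ has $d(v)\ge L$ occupied children, and only $w$ loses an occupied child. The property is preserved. If $w$ is a child of $v$, then $d(v)\ge d(w)\ge L+1$, so $v$ again has at least $L$ occupied children. The property can fail only at an empty parent $g$ of $v$ with exactly $L$ occupied children. Then $d(g)\le L+1\le d(v)$, and we use $v\to g$ instead.

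(b) Start from a subset of the greedy set, and regard the stem as occupied exactly when the root is. Count the occupied edges inside $R$, and add $1/2$ if the root is occupied. Every downhill move decreases this quantity by at least $1/2$.

If $w$ is a child of $v$, then $w$ has $d(w)-1\le d(v)-1<L$ occupied children, and the property is preserved. If $w$ is the parent of $v$, then $d(w)\le d(v)<L$. The property can fail only at an occupied parent $g$ of $w$ with $L-1$ occupied children. Then $d(g)\ge d(w)$, and we use $g\to w$ instead. Finally, if the resulting set contains the root, emptying the stem keeps it calm. ◀

The next claim fills a branch with any number of agents, provided a few of them are social. An occupied vertex is *exposed* if it has positive load and an empty neighbor in $R$ of load 1.

**Claim 2.** *Let $\tau\ge1$ and $L=\tau+2$. Let $R_b$ be the subtree of a vertex $b$ of $R$, and let $R^-$ be $R$ without the proper descendants of $b$. For $\gamma(R^-)\le m\le|R|$ and either state of the stem, there is a set of size $m$ such that:*

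1. *Each empty vertex either lies outside $R^-$ and has load at most 1, or has load at least $L$ and greater than the load of each occupied neighbor in $R$.*
2. *There are at most $\beta(R_b)$ exposed vertices, all in $R_b$. At most one has load greater than 1, and its load is at most $\tau$.*
3. *If $m\le\gamma(R)$, an occupied root has fewer than $L$ occupied children.*

*Proof.* For $m=\gamma(R)$ use the greedy set, and for larger $m$ use Claim 1(a). Otherwise, grow $R^-$ into $R$ as follows. Repeatedly pick a vertex whose children are missing and add them one by one, starting with those that have no children in $R$.

Each addition changes the greedy set along a path toward the root. On this path, vertices alternately enter and leave the set, starting with the new vertex. So $\gamma$ grows by 0 or 1. Hence there are consecutive trees $A,A'$ with greedy sets $S,S'$ of sizes $m,m+1$. Let $q$ be the added vertex and $p$ its parent.

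Let $X$ consist of the vertices of $A$ with a child outside $A$. Those other than $p$ have no children in $A$, so they have disjoint subtrees, each containing a twig. If none of them is a child of $p$, the subtree of $p$ contains a further twig. Otherwise, the order of additions ensures that $q$ has children, and its subtree contains a further twig. Thus $|X|\le\beta(R_b)$.

Only vertices of $X$ can be exposed, and all but $p$ have load at most 1. So $S$ is as required unless $p\in S$ and $d(p)>\tau$. In that situation, let $j\le\tau+1$ be the number of children of $p$ in $A$. All of them are occupied.

*The parent of $p$ is occupied.* If $j=\tau+1$, adding $q$ would remove $p$ from the greedy set and change nothing else, contradicting $|S'|=m+1$. So $j=\tau$. Take $S-p+q$. Now $p$ has load $L$, its children have load 0, and its parent, if in $R$, has load at most $L-1$.

*The parent $g$ of $p$ is empty.* Then $j=\tau+1$, so $p\notin S'$. Since $|S'|=m+1$, the vertex $g$ lies in $R$ and enters $S'$, where it has exactly $L-1$ occupied children.

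- If the parent of $g$ is empty under $S'$, take $S'-q$. Then $d(p)=L$, $d(g)=L-1$, and the children of $p$ have load 0.
- Otherwise take $S'-g$. Then $d(g)=L$, and the occupied neighbors of $g$ in $R$ have load at most $L-1$.

In each case, all other empty vertices of $A$ keep at least $L$ occupied children, and all occupied vertices have fewer than $L$. Moreover, neither $p$ nor $q$ is exposed. This proves the three properties. ◀

We use Claim 2 by placing social agents on the exposed vertices, with an agent of tolerance $\tau$ on one of largest load. Every agent in $R$ of tolerance at most $\tau$ then satisfies (A) or (B) for all her empty neighbors in $R$. Taking $\tau=t_1$ and $R=G$, with any root, we obtain:

> (∗) If the subtree $Z$ of some vertex has $\beta(Z)\le s$, where $s\ge1$, and $n>|V|-|Z|$, then all agents can be made safe. Every empty vertex outside $Z$ then has load at least $t_1+2$.

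**Joining branches.** There may be too few social agents to apply (∗). We then combine several branches at one vertex.

**Claim 3.** *Let $s\ge2$, $\tau=t_2$ and $L=\tau+2$. Suppose the topology is rooted at $c$, and the subtrees of its children are $Z,B_0,\dots,B_k$, where $|Z|\ge2$. Suppose that all of them except possibly $B_0$ have at most $\max\{1,s-2\}$ twigs, and that there are at least $\gamma(B_0)$ loners. Then all agents can be made safe, with $c$ either occupied or of load at least $L$. If $B_0$ is a single vertex, it can be given to a loner.*

*Proof.* Write $\gamma_j=\gamma(B_j)$ and $\sigma_j=\gamma_0+\dots+\gamma_j$, so that $n\ge\sigma_0+2$. Let $z$ be the root of $Z$ and $z'$ a child of $z$. In every allocation below, $c$ is occupied or has load at least $L$. Consequently, an agent of tolerance at most $\tau$ is safe anywhere in the greedy set of a branch $B_j$. Only agent 1 can have a larger tolerance. We need three more ways of filling a branch.

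*The shelter* places $\kappa$ agents in $Z$. If $t_1=t_2$, then $\kappa=1$ and agent 1 occupies $z$. If $t_1>t_2$, then $\kappa=2$ and agents 1 and $s$ occupy $z$ and $z'$, with agent 1 on $z$ exactly when $c$ is occupied. These agents are safe. The only load above 1 that occurs is load 2, for agent 1, when $t_1\ge2$.

*An open filling* is used when $c$ is empty. It places any number $m\le\gamma_j$ of agents from outside the shelter in $B_j$. If $j=0$, or if all social agents are in the shelter, use loners and Claim 1(b). Otherwise, at least $\max\{1,s-2\}$ social agents remain, including agent 2, and for $m\ge1$ we use Claim 2 with $b$ the root. Either way, an occupied root has load less than $L$, so all these agents are safe.

*A closed filling* is used when $c$ is occupied and $j\ge1$. It places any number $m$ of agents in $B_j$, where $1\le m\le|B_j|$, including agent 1 but not agent 2. Use Claim 2 with $t_1$ in place of $\tau$ and with $b$ the root. The $s-1$ available social agents suffice. The root of $B_j$ is occupied or has load at least $t_1+2$.

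Suppose first that $n\ge\sigma_k+2$. If $n>|V|-|Z|$, apply (∗). Otherwise, let $G'$ be the topology with $Z$ reduced to $z$. Then $\gamma(G')$ equals $\sigma_k+2$ if its greedy set contains $c$, and $\sigma_k+1$ if not. If $n=\gamma(G')$, use this greedy set with agent 1 on $z$. If $n>\gamma(G')$, apply Claim 1(a) to $G'$ with $m=n-\kappa+1$. The resulting set contains $z$, and we install the shelter there.

Otherwise, $n=\sigma_i+2+m$ for some $i<k$ and $0\le m<\gamma_{i+1}$. Occupy the greedy sets of $B_0,\dots,B_i$, and let $x$ be the number of their roots that are occupied. We distinguish five cases, leaving all unmentioned vertices empty.

1. *$x<\tau$.* Put agent 2 on $c$, and use a closed filling of $B_{i+1}$ with $m+1$ agents. Agent 2 has load at most $\tau$, and her empty neighbors have load 1 or at least $L$.

2. *$x>\tau$.* Use the shelter and an open filling of $B_{i+1}$ with $m+2-\kappa$ agents. Then $d(c)\ge x+1\ge L$.

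3. *$x=\tau$, $m\ge1$ and $i\le k-2$.* Use the shelter and an open filling of $B_{i+1}$ with $m+1-\kappa$ agents. Put one agent on the root of $B_{i+2}$. Then $d(c)\ge x+2=L$, and this agent is safe with load 0.

4. *$x=\tau$, $m\ge1$ and $i=k-1$.* Occupy $c$, put agent 2 on $z$, and use a closed filling of $B_k$ with $m$ agents. We have $d(c)\le L$, while the empty roots of greedy branches have load at least $L+1$. If the root of $B_k$ is empty, its load is at least $L$ and $d(c)=L-1$. So the agent on $c$ is safe.

5. *$x=\tau$ and $m=0$.* Use the shelter and put one agent on the root of $B_{i+1}$, so that $d(c)=L$. If $\kappa=1$, we are done. If $\kappa=2$, we have used one agent too many. In that case, if some $B_j$ with $j\le i$ has an empty root, replace its greedy set by an open filling with $\gamma_j-1$ agents. If there is no such $B_j$, keep only the greedy sets, and put agent 1 on $c$ and agent 2 on $z$. Agent 1 then has load $\tau+1\le t_1$, and all her empty neighbors have load 1.

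The agents not yet assigned take the remaining occupied vertices arbitrarily. If $B_0$ is a single vertex, it is occupied in every case and is never reserved for a social agent, so we give it to a loner. ◀

**Completing the proof.** If $s=0$, perform downhill moves until none remains. Otherwise, root $G$ at a leaf. By (∗), we may assume $\beta(G)>s$.

If $s=1$, let $c$ be a twig. If $s\ge2$, let $c$ be a deepest vertex whose subtree has height at least 2 and at least $s-1$ twigs. The child of the root has these properties. In both cases, $c$ has a parent $r$. Let $B$ be the subtree of $c$, and let $B_0=G-B$, viewed as a branch with root $r$ and stem $c$.

Suppose $s=1$. If $n>|B_0|$, apply (∗) to $B$. Otherwise, place all loners in $B_0$ by Claim 1(b) with $L=|V|$. Put agent 1 on $c$ if $r$ is occupied, and on a child of $c$ if not. Everybody is safe.

Suppose $s\ge2$, and let $L=t_2+2$. By the choice of $c$, each subtree of a child of $c$ has at most $\max\{1,s-2\}$ twigs, and one of them has at least two vertices. If there are at least $\gamma(B_0)$ loners, Claim 3 applies. Otherwise, place all loners in $B_0$ by Claim 1(b).

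- If $r$ is empty, choose $s-1$ twigs of $B$. Put a social agent on one child of each, and the last social agent on one of the chosen twigs. The vertex $c$ is not a twig and stays empty. Every vertex of $B$ has load at most 1, so all agents are safe.
- If $r$ is occupied, apply Claim 3 to the tree $B+r$, with the social agents and the loner on $r$. Combine the result with the allocation in $B_0$. The loads in $B$ do not change, and the set in $B_0$ is calm for either state of $c$. If $c$ is empty, then $d(r)<L\le d(c)$. Again all agents are safe.

Every step is an explicit construction or a sequence of $O(|V|)$ downhill moves, so the running time is polynomial. ∎

Some assumption on the utilities is necessary.

**Theorem 4.** *On trees with unrestricted utilities, a 1-jump stable allocation may fail to exist, even for identical agents. If the agents may differ, deciding existence is NP-complete.*

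*Proof.* Membership in NP is clear. Satisfiability is NP-complete when each variable occurs at most three times [11]. After eliminating pure variables and exchanging signs, each variable occurs at most twice positively and at most once negatively. Let the formula have $k\ge1$ clauses, and put $h=2k$.

The tree has a root $\rho$ and more than $h$ *legs*. Each leg is a path $a,b,p_1,p_2,p_3$ with $a$ adjacent to $\rho$. Each variable has its own leg, on which $p_1$ and $p_3$ represent its positive occurrences and $p_2$ its negative occurrence, where these exist. Attach leaves to the leg vertices so that the degrees of $\rho$ and of the leg vertices exceed $h$ and pairwise differ by more than $h$. There are $|V|-h$ agents.

For $v$ equal to $\rho$ or a leg vertex, and $0\le j<h$, write $U(v,j)=u(\deg v-1-j)$. These arguments are positive and distinct, so we can choose the values freely. An agent moving from $v$ to an adjacent empty $w$ exchanges $U(v,j)$ for $U(w,j')$. Here $j$ counts the empty neighbors of $v$ other than $w$, and $j'$ counts the empty neighbors of $w$. For an attached leaf, the corresponding value is $u(0)$.

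The *default* function has $u(0)=8$ and
$$U(\rho,j)=\begin{cases}2&j<k\\0&j\ge k,\end{cases}\qquad U(a,j)=\begin{cases}1&j=0\\4&j\ge1,\end{cases}\qquad U(b,j)=3,\qquad U(p_t,j)=4+t.$$
Its other values are 0. Each clause has one *clause agent*. Her function is the default one, except that $U(p,0)=0$ for the vertices $p$ representing occurrences in her clause. All other agents have the default function.

Suppose the formula is satisfiable, and choose a true occurrence in each clause. Leave its vertex empty and put the clause agent on its parent. Also leave $k$ of the vertices $a$ empty. No two empty vertices are adjacent, and no attached leaf is empty. Each clause agent values her empty child at 0. The agent on $\rho$ has utility 2 and values each empty $a$ at 1. Every child of an empty vertex has its default value, since a clause agent in such a position has two empty neighbors. That value exceeds the value of the empty parent. So the allocation is stable.

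Conversely, consider a stable allocation. No empty attached leaf has an occupied neighbor, as that agent would jump to obtain 8.

The root is occupied. Indeed, suppose it is empty. If it has fewer than $k$ empty neighbors, pick a leg that has no empty vertex or empty attached leaf. The agent on its vertex $a$ improves from 1 to 2. If the root has at least $k$ empty neighbors, at most $k-1$ further vertices are empty. So some leg has $a$ empty and $b$ occupied, and the agent on $b$ improves from 3 to 4.

If some $a$ is empty, the agent on $\rho$ has utility at most 2, so that $a$ has no empty neighbor. Moreover, at most $k$ vertices $a$ are empty, since otherwise she improves from 0 to 1.

Now take any other connected component of empty vertices. Let $w$ be its top vertex and $v$ the parent of $w$. If $w=b$, the agent on $v$ improves from $U(a,0)=1$ to 3. Hence $w=p_t$ for some $t$, and the default values favor the jump from $v$ to $w$. So $w$ has no empty neighbor, and $v$ hosts the agent of a clause containing the occurrence represented by $w$. Each clause agent accounts for at most one such component.

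There are $2k$ empty vertices, so every clause has an occurrence whose vertex is empty, and no two of these vertices are adjacent. Setting a variable to false exactly when its vertex $p_2$ is empty satisfies the formula.

Finally, take $k=1$ and give all agents the default function. The same argument shows that a stable allocation has at most one empty vertex, whereas $h=2$. ∎

On general graphs, binary utilities already give hardness, which settles another case left open in [5].

**Observation 1.** *Deciding whether a 1-jump stable allocation exists is NP-complete for binary utilities on complete multipartite graphs.*

*Proof.* Deciding whether a dichotomous anonymous hedonic game has a Nash stable partition is NP-hard [8, Theorem 9]. Given such a game, take $n$ parts of size $n$. Let agent $i$ approve load $n-m$ exactly when she approves coalition size $m$. The occupants of each part form a coalition. Moving within a part changes no utility, and every vertex of another part is adjacent. So 1-jumps correspond exactly to Nash deviations. ∎

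## 5 Conclusions

A veto for the new neighbors guarantees convergence on all graphs precisely for ladder functions. Without a veto, restricting agents to 1-jumps guarantees existence on trees for single-peaked utilities, but not for unrestricted ones.

Two questions remain. For functions with ties, Theorem 2 characterizes convergence but not existence, and we do not know whether some function without a ladder nevertheless guarantees stable allocations. On trees, binary and single-peaked utilities each guarantee a 1-jump stable allocation, but the two proofs do not cover a mixture of both.

## References

1. H. Aziz, G. Lisowski, M. Suzuki and J. Vollen. Neighborhood stability in assignments on graphs. arXiv:2407.05240, 2024.
2. C. Ballester. NP-completeness in hedonic games. *Games and Economic Behavior* 49, 2004.
3. A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior* 38, 2002.
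4. F. Brandt, M. Bullinger and A. Wilczynski. Reaching individually stable coalition structures. *ACM Transactions on Economics and Computation* 11, 2023. arXiv:2211.09571.
5. A. Deligkas, E. Eiben, Š. Schierreich and A. A. Voudouris. Network allocation games with anonymous preferences. *SAGT*, 2026. Full version: arXiv:2607.23248.
6. J. H. Drèze and J. Greenberg. Hedonic coalitions: optimality and stability. *Econometrica* 48, 1980.
7. A. Fanelli, L. Gourvès, A. Igarashi and L. Moscardelli. Individually stable dynamics in coalition formation over graphs. arXiv:2408.11488, 2024.
8. D. Peters. Complexity of hedonic games with dichotomous preferences. *AAAI*, 2016.
9. F. S. Roberts. Indifference graphs. In *Proof Techniques in Graph Theory*, Academic Press, 1969.
10. S. C. Sung and D. Dimitrov. On myopic stability concepts for hedonic games. *Theory and Decision* 62, 2007.
11. C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8, 1984.
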